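# A sharp growth condition on norm-free step sizes for strong convergence without an anchor in the affine split equality fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu, Ogbuisi and Iyiola added an anchor to Zhao's norm-free iteration for the split equality fixed point problem in order to obtain strong convergence. We ask whether norm-free step sizes can by themselves destroy strong convergence. We consider consistent problems with affine nonexpansive mappings, and one relaxation sequence bounded away from 0 and 1. The steps are bounded away from zero, are at most a fixed proper fraction of Zhao's upper bound, and are at most $c_n$, where $\{c_n\}$ is nondecreasing. We prove that the unanchored iteration converges strongly for all such problems and steps if and only if $\sum 1/(n\log n\sqrt{c_n})=\infty$. Thus the steps may grow like $(\log\log n)^2$, but not like a higher power of $\log\log n$. For constant relaxation greater than $1/2$, our counterexamples obey the usual self-adaptive rule exactly. With two different relaxation sequences, strong convergence can fail for linear mappings even with a constant step.

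**Keywords:** Strong convergence, split equality fixed point problem, self-adaptive step size, affine nonexpansive mappings, Hilbert spaces.

**MSC(2020):** Primary: 47J26; Secondary: 47H09, 47J25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces. A self-mapping $S$ of one of them is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$. It is *quasi-nonexpansive* if its fixed point set $F(S)$ is nonempty and this inequality holds whenever $y\in F(S)$. For affine mappings with a fixed point, the two notions coincide.

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, and let $S:H_1\to H_1$ and $T:H_2\to H_2$. Moudafi's split equality fixed point problem [10] is

$$\text{find } x\in F(S),\ y\in F(T)\ \text{ with } Ax=By. \tag{1.1}$$

Its solution set is denoted by $\Gamma$. We study the iteration

$$\begin{cases}u_n=x_n-\gamma_nA^*(Ax_n-By_n),\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nSu_n,\\ v_n=y_n+\gamma_nB^*(Ax_n-By_n),\\ y_{n+1}=(1-\alpha_n)v_n+\alpha_nTv_n,\end{cases}\qquad n\ge0. \tag{1.2}$$

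In the simultaneous method of Moudafi and Al-Shemas [11], the steps $\gamma_n$ are restricted in terms of $\|A\|$ and $\|B\|$. Following López et al. [9], Zhao [17] replaced this restriction by $\gamma_n<2\tau_n$, where

$$\tau_n=\frac{\|Ax_n-By_n\|^2}{\|A^*(Ax_n-By_n)\|^2+\|B^*(Ax_n-By_n)\|^2}. \tag{1.3}$$

We put $\tau_n=\infty$ if $Ax_n=By_n$. The usual choice is $\gamma_n=\rho\tau_n$ with $0<\rho<2$. Zhao's theorem concerns weak convergence for quasi-nonexpansive mappings, and it allows a second relaxation sequence in the last line of (1.2).

Shehu, Ogbuisi and Iyiola [15] observed that most norm-free methods come only with weak convergence theorems. They took one relaxation sequence and $\gamma_n\in(\epsilon,2\tau_n-\epsilon)$, and added anchor terms to (1.2) to obtain strong convergence. They also reported that the choice of $\gamma_n$ within this interval made little difference in their experiments. This suggests a question.

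*Can norm-free steps be the cause of merely weak convergence? If so, how large may the steps be before strong convergence is lost?*

For nonlinear mappings, weak convergence has other causes, as the examples of Genel and Lindenstrauss [5], Hundal [7], and Bauschke and Tung [3] show. The question should therefore be asked for affine $S$ and $T$.

In that case, with constant parameters and a norm-dependent step, strong convergence follows from the theorem of Baillon, Bruck and Reich [1]; see also Moursi [12]. Bartz, Bauschke and Gao [2] allow variable relaxation of one linear mapping. Thao [16] allows variable steps in the Landweber iteration and in alternating projections between two affine subspaces. In these results the linear operators applied at different steps commute, whereas in (1.2) they need not. Noncommuting products of projections can fail to converge in norm when their order is irregular [8], but the order in (1.2) is strictly alternating.

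We show that norm-free steps can destroy strong convergence, and we find the exact threshold. Suppose that $\Gamma\neq\emptyset$, that $\{\alpha_n\}$ stays away from 0 and 1, and that $0<\epsilon\le\gamma_n\le\min\{\rho\tau_n,c_n\}$, with $\rho<2$ and $\{c_n\}$ nondecreasing. Then strong convergence is guaranteed for all affine nonexpansive $S,T$ exactly when

$$\sum_{n\ge2}\frac1{n\log n\,\sqrt{c_n}}=\infty. \tag{1.4}$$

No regularity of $\{\gamma_n\}$ and no compactness or closed range assumption is needed.

The sufficiency proof follows inner products of time-shifted iterates, an idea going back to [1]. The counterexample uses the Golay–Rudin–Shapiro recursion [6, 14]. It also borrows two ideas from physics: narrowing the spectrum of a pulse by filtering and modulation (see, for example, [13]), and transferring a state through a one-way cascade [4].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_\Gamma$ for the metric projection onto $\Gamma$. The letter $C$ denotes a constant that may change from line to line.

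**Lemma 2.1.** *Let $\phi:[1,\infty)\to(0,\infty)$ be nondecreasing and let $b>1$. Then $\sum_{n\ge2}1/(n\phi(n)\log n)$ and $\sum_j1/\phi(2^{b^j})$ converge or diverge together.*

*Proof.* Apply the integral test and substitute $t=2^{b^s}$, so that $dt/(t\log t)=\log b\,ds$. □

**Lemma 2.2.** *Let $0=s_0<s_1<\cdots$ tend to infinity, with $s_{n+1}-s_n\le1$. Let $w$ be a continuous curve in a Hilbert space, affine on each $[s_n,s_{n+1}]$, with $w(t)\rightharpoonup0$ as $t\to\infty$. Suppose that $0\le e\in L^2(0,\infty)$, that $\phi>0$ is nondecreasing, and that, for $s\le t$ different from the points $s_n$,*

$$\|w'(s)\|^2\le\phi(s)e(s)^2,\qquad |\langle w'(s),w(t)\rangle+\langle w(s),w'(t)\rangle|\le\phi(t)e(s)e(t).$$

*If $\sum_j1/\phi(2^{2^j})=\infty$, then $\inf_n\|w(s_n)\|=0$.*

*Proof.* Suppose that $\|w(s_n)\|\ge r>0$ for all $n$. For an integer $m\ge3$, put

$$F_m(s)=\frac1m\int_m^{2m}\langle w(s),w(s+h)\rangle\,dh.$$

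Weak convergence gives $F_m(0)\to0$.

Divide $[0,3m^3]\subset[0,m^4]$ into $m^2$ intervals of length $3m$. On one of them the integral of $e^2$ is at most $\|e\|_2^2/m^2$. That interval contains $[\sigma,\sigma+2m]$ for some $\sigma\in\{s_n\}$. Hence

$$\|w(\sigma+h)-w(\sigma)\|^2\le2\phi(m^4)\|e\|_2^2/m\qquad(0\le h\le2m).$$

Since $2\langle a,b\rangle\ge\|a\|^2-\|a-b\|^2$, we obtain $F_m(\sigma)\ge r^2/2-\phi(m^4)\|e\|_2^2/m$.

On the other hand,

$$F_m(\sigma)-F_m(0)\le\frac{\phi(m^4)}m\int_m^{2m}\!\!\int_0^\sigma e(s)e(s+h)\,ds\,dh.$$

By the Cauchy–Schwarz inequality, the range $s\le\sqrt m$ contributes at most $\phi(m^4)m^{-1/4}\|e\|_2^2$. The remaining range contributes at most $\phi(m^4)\int_{\sqrt m}^{m^4}e^2$. Thus, for large $m$,

$$\frac{r^2}{4\phi(m^4)}\le2m^{-1/4}\|e\|_2^2+\int_{\sqrt m}^{m^4}e^2.$$

Take $m=2^{2^j}$. Every point lies in at most four of the intervals $[\sqrt m,m^4]$, so the right-hand side is summable in $j$. This contradicts the hypothesis on $\phi$. □

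**Lemma 2.3.** *If $g\in\ell^2(\mathbb Z)$ is constant on each block $[im,(i+1)m)$, then $\|g(\cdot-h)-g\|^2\le4|h|\,\|g\|^2/m$ for all $h\in\mathbb Z$.*

*Proof.* This is clear for $|h|>m$. Otherwise, if $g_i$ is the value on the $i$th block, the left-hand side equals $|h|\sum(g_i-g_{i-1})^2\le4|h|\sum g_i^2$. □

## 3. Main results

**Theorem 3.1.** *Let $S,T$ be affine and nonexpansive, and let $\Gamma\ne\emptyset$. Let $\{c_n\}$ be nondecreasing. Suppose that, for some $\epsilon>0$ and all $n$, we have $\epsilon\le\alpha_n\le1-\epsilon$ and $\epsilon\le\gamma_n\le c_n$. Assume one of the following:*

*(a) $\gamma_n\le\rho\tau_n$ for all $n$, with a fixed $\rho<2$, and (1.4) holds;*

*(b) $\gamma_n\le2\tau_n-\epsilon$ for all $n$, and $\sum_{n\ge2}1/(n\,c_n\log n)=\infty$.*

*Then the sequence (1.2) converges strongly to $P_\Gamma(x_0,y_0)$.*

*Proof.* Put $w_n=(x_n,y_n)$, $z_n=(u_n,v_n)$, $G(x,y)=Ax-By$ and $L=G^*G$. After translating by $P_\Gamma w_0$, we may assume that $S,T$ are linear and $w_0\perp\Gamma$. With $M(x,y)=(x-Sx,y-Ty)$, the iteration reads

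$$z_n=w_n-\gamma_nLw_n,\qquad w_{n+1}=z_n-\alpha_nMz_n.$$

Let $q(z)=\langle Mz,z\rangle$. Nonexpansiveness gives $\|Mz\|^2\le2q(z)$. In particular $q\ge0$, so

$$|\langle Mz,z'\rangle+\langle z,Mz'\rangle|\le2\sqrt{q(z)q(z')}. \tag{3.1}$$

Taking $z'\in\ker M$ shows that the range of $M$ is orthogonal to $\Gamma$. The same is true of the range of $L$. Hence $w_n\perp\Gamma$ for every $n$.

Write $\ell_n=\|Gw_n\|^2$, so that $\|Lw_n\|^2=\ell_n/\tau_n$. Expanding the squares gives

$$\|w_n\|^2-\|w_{n+1}\|^2\ge\gamma_n(2-\gamma_n/\tau_n)\ell_n+2\alpha_n(1-\alpha_n)q(z_n). \tag{3.2}$$

In case (a), put $e_n^2=\gamma_n\ell_n+q(z_n)$ and $\phi_n=\sqrt{c_n}$. In case (b), put $e_n^2=\ell_n+q(z_n)$ and $\phi_n=c_n$, and note that

$$\gamma_n(2-\gamma_n/\tau_n)\ge\frac{2\epsilon\gamma_n}{\gamma_n+\epsilon}\ge\epsilon.$$

In both cases, (3.2) shows that $\{\|w_n\|\}$ is nonincreasing and $\sum e_n^2<\infty$. Therefore $Gw_n\to0$ and $Mw_{n+1}=(I-\alpha_nM)Mz_n\to0$. Every weak cluster point lies in $\Gamma\cap\Gamma^\perp$, so $w_n\rightharpoonup0$.

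We have $\|\gamma_nLw_n\|^2\le2\gamma_n\ell_n$. Thus, in both cases and for $n\le k$,

$$\|\gamma_nLw_n\|+\|Mz_n\|\le C\sqrt{\phi_n}\,e_n,\qquad(\gamma_n+\gamma_k)\sqrt{\ell_n\ell_k}\le C\phi_ke_ne_k. \tag{3.3}$$

Let $s_n=\sum_{k<n}\alpha_k$, and let $w$ be the piecewise affine curve with $w(s_n)=w_n$. On $(s_n,s_{n+1})$,

$$w'(s)=-Mz_n-(\gamma_n/\alpha_n)Lw_n,$$

and $w(s)$ is within $C\sqrt{\phi_n}\,e_n$ of both $w_n$ and $z_n$. Consequently, for $s\in(s_n,s_{n+1})$ and $t\in(s_k,s_{k+1})$,

$$\Big|\langle w'(s),w(t)\rangle+\langle Mz_n,z_k\rangle+\frac{\gamma_n}{\alpha_n}\langle Gw_n,Gw_k\rangle\Big|\le C\sqrt{\phi_n\phi_k}\,e_ne_k.$$

Combine this with the same estimate with $s$ and $t$ exchanged. By (3.1) and (3.3),

$$|\langle w'(s),w(t)\rangle+\langle w(s),w'(t)\rangle|\le C\phi_ke_ne_k\qquad(n\le k).$$

Since $s_n\ge\epsilon n$, the inequalities of Lemma 2.2 hold with $e=e_n$ on $(s_n,s_{n+1})$ and $\phi(s)=C\phi_{\lfloor s/\epsilon\rfloor}$. Its series condition follows from Lemma 2.1, because $2^{2^j}/\epsilon\le2^{2^{j+1}}$ for large $j$. Hence $\inf\|w_n\|=0$, and monotonicity gives $w_n\to0$. □

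We next show that (1.4) cannot be weakened.

**Theorem 3.2.** *Let $\alpha\in(0,1)$ and $\rho\in(0,2)$. Let $\{c_n\}$ be a positive nondecreasing sequence for which (1.4) fails. Then there exist separable real Hilbert spaces, bounded linear $A,B$, linear nonexpansive $S,T$ with $F(S)=F(T)=\{0\}$, a starting point, and steps satisfying*

$$\inf_n\gamma_n>0,\qquad\gamma_n\le\min\{\rho\tau_n,c_n\},$$

*such that (1.2) with $\alpha_n=\alpha$ gives $x_n\rightharpoonup0$ and $\inf_n\|x_n\|>0$. If $\alpha>1/2$, the data can be chosen so that $\gamma_n=\rho\tau_n$ for every $n$.*

*Proof.* We send a pulse through infinitely many stages. Each stage spreads it into a longer pulse with varying signs, and the step sizes then remove those signs at a small cost.

**Step 1. Parameters.** Put $\nu_1=100$, $\nu_{j+1}=\nu_j+\lfloor\nu_j/20\rfloor$, and

$$m_j=2^{\nu_j},\qquad N_j=2^{\lfloor\nu_j/20\rfloor},\qquad\kappa_j=\min\{j^2,\sqrt{c_{m_j}}\}.$$

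Then $m_{j+1}=m_jN_j$, $N_j^{20}\le m_j\le N_j^{40}$ and $m_j\ge2^{1.04^j}$. Lemma 2.1 gives $\sum1/\kappa_j<\infty$. Also put

$$t_j=m_jN_j^2,\qquad d_j=\frac1{m_jN_j^3},\qquad\omega_j=\frac{N_j}{m_j},\qquad J_j=[t_j,t_j+2m_{j+1})\cap\mathbb Z.$$

The windows $J_j$ are disjoint. We use only indices $j\ge j_0$, where $j_0$ is large. In particular, we require $1\le\kappa_j^2\le j^4\le N_j$ and $N_j\omega_j\le\rho/4$. Set $\gamma_n=1$ outside the windows. On $J_j$, we shall choose $\gamma_n\in\{1,\kappa_j^2\}$.

**Step 2. The operators.** Let $E=\mathbb R^2$, and call its two coordinates *channels*. A *cell* consists of a finite-dimensional Euclidean space $X$, an orthogonal map $V:X\times E\to X\times E$, and an operator $\Lambda\ge0$ on $X$. We regard $V$ as sending (state, input) to (new state, output).

Stage $j$ uses four kinds of cells. We drop the index $j$ from its parameters.

- A *mixer* has $X=\{0\}$ and sends $(a',a'')$ to $(a'+a'',a'-a'')/\sqrt2$.
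- A *delay by $k$* in one channel has $X=\mathbb R^p$, with $p=\lceil\alpha k\rceil$, and $\Lambda=0$. It sends the state $(\xi^1,\dots,\xi^p)$ and that channel's input $a$ to the state $(a,\xi^1,\dots,\xi^{p-1})$ and the output $\xi^p$. The other channel passes unchanged.
- A *switch* has $X=E$, $\Lambda=(\omega/\kappa)I$, and
$$V(f,a)=\big((1-\omega)f+\chi a,\ (1-\omega)a-\chi f\big),\qquad\chi=\sqrt{\omega(2-\omega)}.$$
- A *reserve* has $X=\mathbb R$, $V=I$ and $\Lambda=d/N$.

Put $b_{j_0}=-m_{j_0}$ and $b_{j+1}=t_j+m_{j+1}$. Stage $j$ is the following chain of cells:

1. a delay of the first channel by $t_j-b_j$, then a mixer;
2. for $i=0,\dots,\log_2N-1$, a delay of the second channel by $2^im$, then a mixer;
3. a delay of the second channel by $mN$;
4. a switch;
5. a delay of the first channel by $mN$, then a mixer, then a reserve.

All these delays are positive multiples of $m$ and are at most $2mN^2$.

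Arrange the stages in increasing order. Let $H_1$ be the Hilbert sum of the spaces of all the cells, and let $\Lambda$ act cell by cell. On stage $j$ we have $0\le\Lambda\le\omega_jI$.

To define $Sz$, give the first cell the input $0$. Apply each $V$ to its component of $z$ and to the output of the preceding cell. Finally, multiply the new states in stage $j$ by $1-d_j$.

Let $\Pi_j$ be the projection onto the stages up to $j$. By orthogonality, every input or output in those stages has norm at most $\|\Pi_jz\|$, and

$$\|\Pi_jSz\|\le(1-d_j)\|\Pi_jz\|. \tag{3.4}$$

Thus $S$ is linear and nonexpansive, and $F(S)=\{0\}$. Write $U=(1-\alpha)I+\alpha S$.

We now choose the steps. A *signal* is a square-summable $E$-valued function of the time $n$. Let

$$g_j=m_j^{-1/2}\big(\mathbf 1_{[b_j,b_j+m_j)},\,0\big).$$

Send $g_j$ through an *ideal* stage $j$, in which a delay by $k$ is an exact time shift by $k$. After $i$ rounds of item 2, both channels are supported on $[t_j,t_j+2^im)$, where their values are $\pm(2^{i+1}m)^{-1/2}$. This follows by induction, since each delay in item 2 makes the two supports disjoint.

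After item 3, exactly one channel is nonzero at each $n\in J_j$. Its value is $\sigma_n(2mN)^{-1/2}$, where $\sigma_n=\pm1$. Define

$$\gamma_n=\kappa_j^2\ \text{ if }\sigma_n=1,\qquad\gamma_n=1\ \text{ if }\sigma_n=-1.$$

The ideal switch multiplies this signal by $\sigma_n$. Item 5 then produces exactly $g_{j+1}$. All the ideal signals in stage $j$ have norm one and are constant on the blocks $[im,(i+1)m)$.

**Step 3. A nonexpansive model.** Let $D_n$ equal $I-\min\{\gamma_n,N_i\}\Lambda$ on stage $i$. Then $0\le D_n\le I$. Consider the recursion

$$\hat x_{n+1}=UD_n\hat x_n.$$

To produce its initial point, start from the zero state at time $-m_{j_0}$. At negative times $n$, give the first cell the input $g_{j_0}(n)$ in place of $0$. At time $0$, set the reserve of stage $j$ equal to $1/N_j$, and call the resulting state $x_0=\hat x_0$. The reserves do not interact with the other cells.

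For a cell with state $\xi_n$, input $a_n$ and output $a_n^{\rm out}$, convexity of the squared norm gives

$$\|\xi_{n+1}\|^2+\alpha|a_n^{\rm out}|^2\le\|\xi_n\|^2+\alpha|a_n|^2. \tag{3.5}$$

Hence $\|x_0\|^2\le\alpha+\sum N_j^{-2}\le4$. Moreover, every cell acts on signals as a linear map of norm at most one. We compare these maps with the ideal ones on the ideal signals. Mixers and reserves make no error. In this step, constants depend only on $\alpha$.

*Delays.* With $\xi_n^0=a_n$, the recursion is

$$\xi_{n+1}^i=(1-\alpha)\xi_n^i+\alpha(1-d)\xi_n^{i-1}.$$

The output is therefore $(1-d)^p\,\mathbb E\,a_{n-K}$, where $K$ is a sum of $p$ independent geometric variables on $\{1,2,\dots\}$ with mean $1/\alpha$. Since $|\mathbb EK-k|\le1/\alpha$ and $\operatorname{Var}K\le k/\alpha^2$, we have $\mathbb E|K-k|\le2\sqrt k/\alpha$. By Lemma 2.3, the error has norm at most

$$kd+\big(4\,\mathbb E|K-k|/m\big)^{1/2}\le C/N.$$

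*The switch.* Put $\beta_n=\min\{\gamma_n,N\}\,\omega/\kappa$, and define $\delta_n$ by

$$1-\delta_n=(1-\beta_n)\big(1-\alpha(\omega+d-\omega d)\big).$$

Then $\max\{\beta_n,\alpha\omega\}\le\delta_n\le\min\{1,\beta_n+\alpha\omega+d\}$, and

$$f_{n+1}=(1-\delta_n)f_n+\alpha(1-d)\chi a_n,\qquad a_n^{\rm out}=(1-\omega)a_n-\chi(1-\beta_n)f_n.$$

On each of the $2N$ blocks of $J_j$, both $a_n=a$ and $\gamma_n$ are constant. The equilibrium state on that block is $f^*=\alpha(1-d)\chi a/\delta$. The corresponding output is $ra$, where

$$r=1-\omega-\frac{\alpha\omega(2-\omega)(1-d)(1-\beta)}{\delta}.$$

If $\gamma_n=\kappa^2$, then $\delta\ge\kappa\omega$, so $|r-1|\le C/\kappa$. If $\gamma_n=1$, then $\alpha\omega\le\delta\le\alpha\omega+\omega/\kappa+d$, so $|r+1|\le C/\kappa$. Thus $|r-\sigma_n|\le C/\kappa$ in both cases.

Let $\bar a=(2mN)^{-1/2}$. We have $f_n=0$ for $n\le t_j$, and $|f_n|\le\chi\bar a/\omega$ for all $n$ by induction. The same bound holds for $|f^*|$. At the $i$th instant of a block, counting from zero, it follows that

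$$\chi|f_n-f^*|\le4\bar a(1-\alpha\omega)^i.$$

This also holds on the infinite stretch after $J_j$, with $f^*=0$. The squares of these transient errors sum to at most $16(2N+1)\bar a^2/(\alpha\omega)\le C/N$.

Stage $j$ has $\log_2N_j+3$ delays and one switch. Its errors therefore sum to at most $C(\kappa_j^{-1}+N_j^{-1/2})$. Choose $j_0$ so that the sum of these bounds is at most $1/2$. Since no cell enlarges an error, the actual output of stage $j$ is within $1/2$ of $g_{j+1}$ for every $j$.

Now sum (3.5) over the stages up to $j$ and over $n\ge b_{j+1}$. This gives $\|\hat x_{b_{j+1}}\|^2\ge\alpha/4$. As $\|\hat x_n\|$ is nonincreasing for $n\ge0$,

$$\|\hat x_n\|\ge\sqrt\alpha/2\qquad(n\ge0). \tag{3.6}$$

**Step 4. The actual iteration.** Starting from $x_0$, define

$$u_n=(I-\gamma_n\Lambda)x_n,\qquad x_{n+1}=Uu_n. \tag{3.7}$$

Outside the windows, $u_n=D_nx_n$. For $n\in J_j$, the two can differ only in the stages $i$ with $N_i<\kappa_j^2$. Suppose that there are such stages, and let $i$ be the last one. Then $d_i\ge N_i^{-43}\ge j^{-172}$.

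At most $4m_{j+1}$ times $k\le n$ belong to windows, and at each of them $\|I-\gamma_k\Lambda\|\le\gamma_k\le j^4$. By (3.4), for sufficiently large $j_0$,

$$\gamma_n\|\Pi_ix_n\|\le2\exp\big(-\alpha j^{-172}m_jN_j^2+16m_jN_j\log j\big)\le e^{-m_j}\le e^{-\sqrt n}. \tag{3.8}$$

Thus $\|u_n-D_nx_n\|\le e^{-\sqrt n}$ for every $n$, and the difference vanishes for $n<t_{j_0}$. Since $UD_n$ is nonexpansive, a last enlargement of $j_0$ gives $\|x_n-\hat x_n\|\le\sqrt\alpha/4$. By (3.6), $\inf\|x_n\|>0$.

We also have $\|\Pi_ix_{n+1}\|\le(1-\alpha d_i)(\|\Pi_ix_n\|+e^{-\sqrt n})$ for every stage $i$. Iterating from $\lfloor n/2\rfloor$ yields

$$\|\Pi_ix_n\|+\|\Pi_iu_n\|\le C\big(e^{-\alpha d_in/2}+n^{-1}\big), \tag{3.9}$$

with $C$ independent of $i$ and $n\ge1$. Since $\{x_n\}$ is bounded, $x_n\rightharpoonup0$.

**Step 5. Residual estimates.** Put $\ell_n=\langle\Lambda x_n,x_n\rangle$. We claim that, for all large $n$,

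$$\ell_n\ge n^{-3/2}/256,\qquad\gamma_n\|\Lambda x_n\|^2\le\rho\ell_n/2,\qquad\ell_{n+1}\le C\ell_n. \tag{3.10}$$

Take the least $j$ with $n\le1/d_j$. Then $n>1/d_{j-1}\ge m_j$ and $n\le t_{j+1}$. At each time $k<n$, the reserve of stage $j$ is multiplied by

$$(1-\gamma_kd_j/N_j)(1-\alpha d_j)\ge(1-d_j)^2.$$

Its value at time $n$ is thus at least $1/(16N_j)$. Hence $256\,\ell_n\ge m_j^{-1}N_j^{-6}\ge n^{-3/2}$.

On the stages with $N_i\ge\gamma_n$, we have $\gamma_n\Lambda\le(\rho/4)I$. The other stages are covered by (3.8). Therefore $\gamma_n\|\Lambda x_n\|^2\le\rho\ell_n/4+e^{-2\sqrt n}$, which gives the second assertion.

Only switches and reserves contribute to $\ell_{n+1}$. The switch in stage $i$ receives an input of norm at most $\|\Pi_iu_n\|$, so

$$\ell_{n+1}\le2\langle\Lambda u_n,u_n\rangle+4\sum_i\omega_i^2\|\Pi_iu_n\|^2.$$

The first term is at most $4\ell_n+4e^{-2\sqrt n}$. For the second, use (3.9), $\omega_i^2\le d_i^{3/2}/N_i$ and $d_i^{3/2}e^{-\alpha d_in}\le Cn^{-3/2}$. They bound it by $Cn^{-3/2}$. This proves (3.10).

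Discard finitely many iterates and renumber, so that $\ell_n>0$ and the last two inequalities of (3.10) hold for all $n\ge0$. We have $c_n\to\infty$, $\kappa_j^2\le c_{m_j}$ and $t_j-m_j\to\infty$. Hence, after renumbering, $\gamma_n\le c_n$ for all large $n$. In particular, $\gamma_n\le K_0c_n$ for all $n$ and some constant $K_0$.

**Step 6. The split equality problem.** Let $H_2=\ell^2$, with orthonormal basis $\{h_n\}_{n\ge0}$, and let $H_3=H_1\times H_2$. For $\mu\ge4$, define

$$Ax=(\Lambda^{1/2}x,0),\qquad By=(0,\sqrt\mu\,y).$$

The first two lines of (1.2) become (3.7). Also,

$$v_n=(1-\gamma_n\mu)y_n,\qquad\tau_n=\frac{\ell_n+\mu\|y_n\|^2}{\|\Lambda x_n\|^2+\mu^2\|y_n\|^2}.$$

For arbitrary $\alpha$, take $T=0$ and $y_0=0$. Then (3.10) gives $\gamma_n\le\rho\tau_n$.

For $\alpha>1/2$, define instead $\eta_n>0$ and $\theta_n$ by

$$\eta_n^2=\frac{\rho\ell_n-\gamma_n\|\Lambda x_n\|^2}{\mu(\gamma_n\mu-\rho)},\qquad\theta_n=\frac{\eta_{n+1}}{(1-\gamma_n\mu)\eta_n}.$$

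By (3.10) and $\gamma_n\ge1$, we have $\eta_{n+1}^2\le2\rho\ell_{n+1}/\mu^2$ and $(1-\gamma_n\mu)^2\eta_n^2\ge\rho\ell_n/8$. Thus $|\theta_n|\le C/\mu$, with $C$ independent of $\mu$. Choose $\mu$ so that $|\theta_n|\le\alpha-1/2$ for all $n$, and put

$$Th_n=\alpha^{-1}\big(\theta_nh_{n+1}-(1-\alpha)h_n\big),\qquad y_0=\eta_0h_0.$$

Then $\|T\|\le1/(2\alpha)<1$, and induction gives $y_n=\eta_nh_n$. The definition of $\eta_n$ is precisely the equation $\gamma_n=\rho\tau_n$.

Finally, multiply $A$ and $B$ by $\sqrt{K_0}$, and divide all the steps by $K_0$. The iterates and the ratios $\gamma_n/\tau_n$ are unchanged, and now $\gamma_n\le c_n$ for every $n$. □

**Corollary 3.3.** *Fix $c>0$, $p\ge0$, $\rho\in(0,2)$ and $\alpha_n=\alpha\in(1/2,1)$. Use the norm-free rule*

$$\gamma_n=\min\{\rho\tau_n,\ c(\log\log(n+3))^p\}.$$

*Then (1.2) converges strongly for every consistent problem with affine nonexpansive $S,T$ and every starting point if and only if $p\le2$. Sufficiency holds for every sequence $\{\alpha_n\}$ bounded away from 0 and 1.*

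*Proof.* Since $\tau_n\ge(\|A\|^2+\|B\|^2)^{-1}$, the steps are bounded away from zero. Condition (1.4) holds exactly when $p\le2$. Apply Theorems 3.1 and 3.2. □

**Remark 3.4.** By Theorem 3.1(b), every bounded choice of steps from the interval $(\epsilon,2\tau_n-\epsilon)$ of [15] gives strong convergence without an anchor, under the other hypotheses of that theorem. The steps in Theorem 3.2 also lie in such an interval, so the choice within it does matter.

Two refinements are not settled here. We do not determine the exact threshold for that whole interval, where $\gamma_n/\tau_n$ may approach 2. For $\alpha\le1/2$, we obtain counterexamples with $\gamma_n\le\rho\tau_n$, but not with equality.

## 4. Some applications

### 4.1. The variational inclusion problem

Let $M_1$ and $M_2$ be maximal monotone operators on $H_1$ and $H_2$ whose graphs are affine subspaces. Consider the problem

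$$\text{find }x\in M_1^{-1}(0),\ y\in M_2^{-1}(0)\ \text{ with }Ax=By. \tag{4.1}$$

It includes the split equality problem for closed affine subspaces and the proximal split problem for continuous convex quadratic functions.

**Theorem 4.1.** *Suppose that (4.1) is consistent, and take $S=(I+M_1)^{-1}$ and $T=(I+M_2)^{-1}$. Under the parameter conditions of Theorem 3.1(a), the sequence (1.2) converges strongly to the solution nearest to $(x_0,y_0)$. If (1.4) fails, then for every constant $\alpha_n=\alpha\in(0,1)$ and every $\rho\in(0,2)$, strong convergence fails for some such problem, starting point, and steps bounded away from zero with $\gamma_n\le\min\{\rho\tau_n,c_n\}$.*

*Proof.* The resolvents are affine and nonexpansive, so Theorem 3.1 applies. Conversely, let $S_0,T_0$ be given by Theorem 3.2 with parameter $\alpha/2$. The maps $S=(I+S_0)/2$ and $T=(I+T_0)/2$ are linear and firmly nonexpansive. They are therefore resolvents of maximal monotone linear relations. With parameter $\alpha$, they generate the same sequence. □

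### 4.2. The method of Moudafi and Al-Shemas

**Theorem 4.2.** *Let $S,T$ be affine and firmly nonexpansive, and let $\Gamma\neq\emptyset$. For arbitrary steps $\gamma_n\in\big(\epsilon,\,2/(\|A\|^2+\|B\|^2)-\epsilon\big)$, where $\epsilon>0$, the method of [11], namely (1.2) with $\alpha_n=1$, converges strongly to $P_\Gamma(x_0,y_0)$.*

*Proof.* Apply Theorem 3.1(b) to $2S-I$ and $2T-I$, with $\alpha_n=1/2$ and constant $c_n$. □

## 5. An example with two relaxation sequences

The use of one relaxation sequence, as in [15], is essential in Theorem 3.1. Suppose, as in [17], that the last line of (1.2) uses $\beta_n$ in place of $\alpha_n$.

**Example 5.1.** Let $H_1=H_2=H_3=\ell^2$, with basis $\{h_j\}_{j\ge1}$. Take $A=B=I$ and $\gamma_n=1/2$, which equals $\tau_n$ whenever $x_n\ne y_n$. Then $u_n=v_n=(x_n+y_n)/2$.

For a large integer $i$, put $a_j=\pi2^{-j-i}$. Define skew-adjoint operators $K_1,K_2$ by

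$$Kh_j=-a_jh_{j+1},\qquad Kh_{j+1}=a_jh_j,$$

where $K=K_1$ for odd $j$ and $K=K_2$ for even $j$, and set $K_2h_1=0$. Let $Dh_j=50a_j^2h_j$, so that $\|D\|\le1/2$ for large $i$. Put

$$S=I-(2K_1-K_2+D),\qquad T=I-(2K_2-K_1+D).$$

We have $\|K_1z\|^2+\|K_2z\|^2\le\langle Dz,z\rangle/10$. Hence

$$\|(I-S)z\|^2\le2\langle Dz,z\rangle=2\langle(I-S)z,z\rangle,$$

and the same holds for $T$. Thus $S,T$ are nonexpansive and $F(S)=F(T)=\{0\}$.

Divide time into consecutive phases, the $j$th having $\pi/a_j$ steps. Use $(\alpha_n,\beta_n)=(2/3,1/3)$ in odd phases and $(1/3,2/3)$ in even phases. In phase $j$,

$$u_{n+1}=\big(I-\tfrac12(K+D)\big)u_n,$$

with $K$ as above. This operator is a convex combination of $I,S,T$, so it is nonexpansive. It preserves the plane spanned by $h_j,h_{j+1}$, and differs there from rotation through $a_j/2$ by at most $Ca_j^2$. The whole phase therefore sends $h_j$ to within $Ca_j$ of $h_{j+1}$.

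Start from $x_0=y_0=h_1$, and take $i$ so large that $C\sum a_j\le1/2$. At the end of phase $j$, the vector $u_n$ is within $1/2$ of $h_{j+1}$. Hence $\{u_n\}$ is not a Cauchy sequence, and $\{(x_n,y_n)\}$ does not converge strongly.
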